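# Sequential Mechanisms with Bounded Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells one item per day to a buyer with i.i.d. values and discount factor $\delta$, and must leave him non-negative utility on every day. We ask what she can earn with a *Markov mechanism of order $L$*, a fixed direct mechanism that sees only today's report and the previous $L$. For every fixed non-degenerate distribution of positive values with finite mean, we determine the optimal loss relative to full surplus up to a factor $1+o(1)$, as $L\to\infty$ and $\delta\to1$ at arbitrary relative rates. If the variance $\sigma^2$ is finite, the loss per day is

$$(1+o(1))\,\sigma\sqrt{\frac{\ln N}{N}},\qquad N=\frac{1+\delta}{1-\delta}\cdot\frac{1-\delta^{L+1}}{1+\delta^{L+1}}.$$

The same formula holds if the rule may change with the date, so $L=\infty$ gives the leading constant for the unrestricted optimal mechanism. It extends to several bidders with positive densities on the unit interval. We also show, contrary to a theorem of Ashlagi, Daskalakis and Haghpanah (2016), that order one already beats the monopoly price for every finite-mean distribution with a continuous density on a closed interval. On truncated equal revenue distributions it does so by an unbounded factor.

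## 1 Introduction

How much does a seller lose by deleting her old records? Consider a courier who offers a shop one delivery each day. The shop learns each morning what that day's delivery is worth, and on no day may it be charged more than it receives. With no records, the courier can only post the monopoly price. With complete records, she can trade high payments today against discounts later, and she collects almost the whole surplus from a patient shop. Suppose instead that she publishes one tariff and erases every report after $L$ days. She cannot keep a running balance either, since a balance depends on reports that should have been erased.

Ashlagi, Daskalakis and Haghpanah (2016), henceforth ADH, introduced such tariffs for $L=1$ and called them *Markov mechanisms*. The theorem in Section 4 of their arXiv paper states that these earn no more than the monopoly price, which leaves little reason to look at longer windows. The following example shows that the statement is incorrect.

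**Example 1.** The value is $1$ or $2$ with equal probability, so the monopoly revenue is $1$. Let $\delta=1/2$ and use this tariff.

| (yesterday's report, today's report) | (1,1) | (1,2) | (2,1) | (2,2) |
|---|---|---|---|---|
| probability of allocation | 1/5 | 1 | 1 | 1 |
| payment | 1/5 | 2 | 1 | 6/5 |

A truthful buyer has utility $4/5$ in the last column and $0$ elsewhere. Reporting $2$ today is therefore worth $\frac12\cdot\frac12\cdot\frac45=\frac15$ in discounted utility tomorrow. After a report of $2$, either report buys the item at a net cost of $1$. After a report of $1$, type $2$ gets $1/5$ from either report, and type $1$ strictly prefers the truth. The tariff is thus incentive compatible and ex-post individually rational, and it earns $11/10$ per day.

So a window has value, and we can ask how that value depends on its length.

**Results.** The *loss* of a mechanism is the mean value $\mu$ minus its revenue per day. Fix a non-degenerate distribution of positive values with finite mean, and let $L\to\infty$ and $\delta\to1$ in any manner. Theorem 11 shows that the least loss of a Markov mechanism of order $L$ is $(1+o(1))\lambda$, where $\lambda$ solves a scalar equation in the Laplace transform of the distribution. When the variance $\sigma^2$ is finite,

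$$\lambda\sim\sigma\sqrt{\frac{\ln N}{N}},\qquad N=\frac{1+\delta}{1-\delta}\cdot\frac{1-\delta^{L+1}}{1+\delta^{L+1}},\tag{1}$$

with $N=L+1$ if $\delta=1$. We also evaluate $\lambda$ for Pareto tails of infinite variance. A deterministic mechanism attains the bound, and no mechanism with recall $L$ does asymptotically better, even if its rule changes with the date.

The formula also prices the restriction itself (Corollary 12). If the variance is finite and $(1-\delta)L\to\tau$, the best Markov mechanism loses asymptotically $\sqrt{\coth(\tau/2)}$ times as much as the best unrestricted mechanism. A window of $3/(1-\delta)$ days thus adds about 5% to the loss. For several bidders with positive densities on the unit interval, $\sigma$ is replaced by the sum of the standard deviations of their interim utilities in a second-price auction (Theorem 14).

Section 4 returns to $L=1$. For every $\delta>0$, one day of recall strictly beats the monopoly price whenever the distribution has finite mean and a continuous density on a closed interval (Theorem 16). For fixed $\delta<1$ and the equal revenue distribution truncated at $H\to\infty$, the monopoly price earns $1$ while one day of recall earns $(1+o(1))\ln\ln H$. Unlimited recall earns asymptotically no more (Theorem 18).

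**Our Approach.** The participation constraint holds on every sequence of values, so it also holds on average under a distribution of our choosing. We choose one that depresses the values, in a pattern that repeats every $L+1$ days. Over a long horizon the change is obvious, but the mechanism sees one window at a time. If it keeps serving the depressed buyer, it must leave a rent as large as the drop in his mean value. If it stops serving him, it must often stop serving the true buyer too. Balancing these two costs gives $\lambda$.

For the matching mechanism, we open a fictitious account every day and run it for $L+1$ days. Each account records a debt, and is frozen early enough that no debt remains when it expires. The real allocation follows whichever account shows the largest debt. Switching to a larger debt can only give the buyer extra utility today, so participation is preserved. Since an expiring account owes nothing, forgetting it does not disturb incentives.

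**Related Work.** Papadimitriou et al. (2016) showed that linking days raises revenue under ex-post participation. Our construction in Theorem 18 adapts their two-day example to a single repeated rule. ADH (see also Ashlagi et al., 2023) and Mirrokni et al. (2016) characterized optimal mechanisms through a scalar state that depends on the whole history. Each of our accounts resembles the second mechanism in the 2-approximation of ADH, whose allocation also ignores the current report.

Closest on the quantitative side are Balseiro et al. (2018). Under the same participation constraint and a further martingale condition, but with no limit on recall, they give a mechanism whose loss is optimal up to polylogarithmic factors. We obtain the logarithm and the leading constant for every scaling of recall against patience, and we know of no earlier rates for bounded recall. Agrawal et al. (2018) limit the buyer's lookahead instead of the seller's recall. Their Theorem 1.4 is a logarithmic revenue bound of the same form as our Lemma 17.

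Extracting surplus by aggregation goes back to Armstrong (1999) and Bakos and Brynjolfsson (1999). A $\sqrt{\ln n/n}$ rate appears in the static screening problem of Frick et al. (2024). Fixed review periods are due to Radner (1985), and bounded recall is a standard restriction in repeated games (Lehrer, 1988; Hörner and Olszewski, 2009). We borrow two classical techniques: exponential tilting from the proof of Cramér's theorem, and the representation of a queue as a maximum over starting times (Lindley, 1952; Loynes, 1962).

## 2 Preliminaries

The values $v_t$ are drawn independently from a non-degenerate distribution $F$ on a Borel set $V\subseteq(0,\infty)$, with mean $\mu<\infty$. The buyer learns $v_t$ on day $t\ge1$. As in ADH, the first window is filled with public samples $v_0,v_{-1},\dots$ from $F$. Both parties discount by $\delta\in(0,1]$. The recall is $L\in\{0,1,\dots\}\cup\{\infty\}$, with $L<\infty$ if $\delta=1$. The *window* on day $t$ is $h_t=(v_{t-L},\dots,v_{t-1})$.

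A *mechanism with recall $L$* consists of measurable allocation rules $x_t(h,v)\in[0,1]$ and payment rules $p_t(h,v)\in\mathbb R$, where $h$ is the window and $v\in V$ is the current report. It is *Markov of order $L$* if the rules do not depend on $t$. As in ADH, mechanisms are direct and payments may be negative. Ex-post individual rationality (IR) requires

$$u_t(h,v):=v\,x_t(h,v)-p_t(h,v)\ge0\qquad\text{for all }t,h,v.\tag{2}$$

A report affects only the next $L$ days. Let $U_t(h_t,v_t)=\mathbf E\big[\sum_{j=1}^L\delta^ju_{t+j}\mid h_t,v_t\big]$, defined by integrating out the future values and required to be finite, and let $w_t=u_t+U_t$. Periodic incentive compatibility (PIC) requires

$$w_t(h,v)\ge v\,x_t(h,v')-p_t(h,v')+U_t(h,v')\qquad\text{for all }t,h,v,v'.\tag{3}$$

A mechanism satisfying (2) and (3) is *feasible*. For Markov mechanisms of order one, these are exactly the constraints of ADH.

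Write

$$\langle z_t\rangle=\lim_{T\to\infty}\frac{\sum_{t=1}^T\delta^{t-1}z_t}{\sum_{t=1}^T\delta^{t-1}}.$$

When $\delta=1$ we consider only rules that are periodic in $t$, so that all such averages below exist. The revenue is $\langle\mathbf Ep_t\rangle$. The *loss* is the sum of wasted surplus and rent:

$$\mu-\langle\mathbf Ep_t\rangle=\langle\mathbf E[v_t(1-x_t)]\rangle+\langle\mathbf Eu_t\rangle.\tag{4}$$

We disregard mechanisms with infinite loss. Let $\mathrm{Loss}(L,\delta)$ be the infimum of (4) over feasible mechanisms with recall $L$, and $\mathrm{MLoss}(L,\delta)$ the infimum over the Markov ones. The unrestricted optimum is $\mathrm{Loss}(\infty,\delta)$.

### 2.1 Standard Analysis for a Single Day

Call a pair $x:V\to[0,1]$, $w:V\to\mathbb R$ *incentive compatible* (IC) if

$$w(v)\ge w(v')+(v-v')x(v')\qquad\text{for all }v,v'\in V.\tag{5}$$

Condition (3) says that $(x_t(h,\cdot),w_t(h,\cdot))$ is IC for every $t$ and $h$. Let $M=\sup_p p\Pr[v\ge p]$ be the monopoly revenue.

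**Lemma 1** (Myerson, 1981; Riley and Zeckhauser, 1983). *If $(x,w)$ is IC, then $x$ and $w$ are non-decreasing and $w$ is 1-Lipschitz. If $V$ is an interval, then $w(v)-w(v')=\int_{v'}^vx$. The function $w^0=w-\inf w$ satisfies $0\le w^0(v)\le v$ and $\mathbf E[vx(v)-w^0(v)]\le M$.*

## 3 Asymptotically Optimal Markov Mechanisms

We first turn the pointwise constraint (2) into a family of lower bounds on the rent. Let $Q_1,Q_2,\dots$ be distributions on $V$, each with a bounded non-increasing density with respect to $F$, and periodic in $t$ if $\delta=1$. Let $Q$ be the law of independent values with $v_t\sim Q_t$ for $t\ge1$ and $v_t\sim F$ for $t\le0$. Unsubscripted $\mathbf E$ and $\Pr$ always refer to the true law. Define

$$\Delta_t(h)=\mathbf E_{v\sim F}[w_t(h,v)]-\mathbf E_{v\sim Q_t}[w_t(h,v)].$$

Since $F$ stochastically dominates $Q_t$, Lemma 1 gives $0\le\Delta_t\le\mu$.

**Lemma 2.** *Every feasible mechanism with recall $L$ satisfies $\langle\mathbf Eu_t\rangle\ge\langle\mathbf E_Q\Delta_t(h_t)\rangle$.*

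*Proof.* Define $U_0$ by the same formula as $U_t$. The utility $u_{t+L}$ depends only on $v_t,\dots,v_{t+L}$, so

$$\mathbf E_{v\sim F}[w_t(h_t,v)]=U_{t-1}/\delta+\delta^L\,\mathbf Eu_{t+L},\tag{6}$$

where the last term is absent if $L=\infty$. Subtract $w_t=u_t+U_t$, multiply by $\delta^{t-1}$, and sum. The $U$ terms telescope, and $u_t,U_T\ge0$. Hence on every sequence of values,

$$\sum_{t=1}^T\delta^{t-1}\Big(\mathbf E_{v\sim F}[w_t(h_t,v)]-w_t(h_t,v_t)\Big)\le \frac{U_0}{\delta}+\sum_{t=L+1}^{T+L}\delta^{t-1}\mathbf Eu_t.$$

Up to day $T$, the law $Q$ has a bounded density with respect to the true law, so all terms are $Q$-integrable. The left side has $Q$-expectation $\sum_{t\le T}\delta^{t-1}\mathbf E_Q\Delta_t(h_t)$. The two laws agree before day 1, so the right side has $Q$-expectation $\sum_{t=1}^{T+L}\delta^{t-1}\mathbf Eu_t$. Divide by $\sum_{t\le T}\delta^{t-1}$ and let $T\to\infty$. ∎

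### 3.1 The Benchmark

Let

$$A=\sum_{j=0}^L\delta^j,\qquad a_j=\frac{\delta^j}{A}\quad(0\le j\le L),\qquad N=\frac1{\sum_ja_j^2}.$$

This is the $N$ of (1), and $A\le N\le2A$. Throughout this section $F$ is fixed, and limits are taken along any sequence of pairs $(L,\delta)$ with $N\to\infty$. Equivalently, $L\to\infty$ and $\delta\to1$. From $\sum_{j\ge J}a_j\le\delta^J$ and $a_j\le1/A$ we get

$$\sum_{j:\,\delta^j\ge1/2}a_j\ge\frac12,\qquad\#\{j\le L:\delta^j\ge1/2\}\ge\frac A2.\tag{7}$$

For $\theta\ge0$ let $\Lambda(\theta)=\ln\mathbf Ee^{\theta(\mu-v)}$, and let $F_\theta$ have density $e^{\theta(\mu-v)-\Lambda(\theta)}$ with respect to $F$. Then $\Lambda$ is convex and $\Lambda(0)=\Lambda'(0)=0$. For $\theta>0$, the distribution $F_\theta$ has mean $\mu-\Lambda'(\theta)$ and variance $\Lambda''(\theta)\in(0,\infty)$.

**Definition 1** (The Benchmark). Let

$$G(z)=\sum_{j=0}^L\Lambda(za_j),\qquad D(k)=\inf_{z>0}\frac{k+G(z)}z.$$

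Let $K>0$ solve $D(K)=\mu e^{-K}$. The *benchmark* is $\lambda=D(K)=\mu e^{-K}$.

The solution exists and is unique, because $D$ is concave, non-decreasing and tends to $0$ at $0$. In words, $\lambda$ is the deviation at which the Chernoff bound on $\Pr[\sum_ja_jv_j\le\mu-\lambda]$ equals $\lambda/\mu$. Since $G\ge0$,

$$D(\beta k)\le\beta D(k)\qquad\text{for }\beta\ge1.\tag{8}$$

We need three analytic facts, which are proved in Appendix A.

**Lemma 3.** *There is a constant $C=C(F)$ such that for $0<\theta\le1/\mu$:*

*(a) $\Lambda'(\theta)\le4\Lambda'(\theta/2)$;*

*(b) $\theta^2\Lambda''(\theta)\le2e\,(\theta\Lambda'(\theta)-\Lambda(\theta))$;*

*(c) $|\mathbf E_Fg-\mathbf E_{F_\theta}g|\le C\|g\|_\infty\Lambda'(\theta)$ for all $g\in L^\infty(F)$.*

**Lemma 4.** *We have $K\to\infty$ and $1/A=o(\lambda)$. For each fixed $\beta>0$ and all large $N$, the infimum defining $D(\beta K)$ is attained, at a point $z=o(A)$.*

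**Lemma 5.** *If $\Lambda(\theta)\sim b\theta^\alpha$ as $\theta\to0$, where $b>0$ and $1<\alpha\le2$, then*

$$\lambda\sim\Big(\alpha b\sum_ja_j^\alpha\Big)^{1/\alpha}(\ln N)^{1-1/\alpha}.$$

*The hypothesis holds with $\alpha=2$ and $b=\sigma^2/2$ if $F$ has finite variance $\sigma^2$, which gives (1). It holds with $b=\Gamma(2-\alpha)/(\alpha-1)$ if $\Pr[v>y]\sim y^{-\alpha}$ and $1<\alpha<2$.*

### 3.2 A Lower Bound on the Loss

We will apply Lemma 2 to the distributions $F_\theta$. For $\epsilon\in(0,1/4)$, call $w$ *$\epsilon$-responsive* if

$$\mathbf E_Fw-\mathbf E_{F_\theta}w\ge(1-2\epsilon)\Lambda'(\theta)\qquad\text{for all }0<\theta\le1/\mu.$$

If the item is always allocated, the left side equals $\Lambda'(\theta)$. The first lemma shows that wasting a little surplus cannot change this much.

**Lemma 6.** *For every $\epsilon\in(0,1/4)$ there is $\eta>0$ such that, if $(x,w)$ is IC and $\mathbf E[v(1-x(v))]<\eta$, then $w$ is $\epsilon$-responsive.*

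*Proof.* Let $\underline v$ be the infimum of the support of $F$, and let $\eta=\epsilon\,\mathbf E[v\,\mathbf 1\{v\le\underline v+\epsilon/C\}]$. This is positive because values are positive. By hypothesis, some $v^\circ\in V$ with $v^\circ\le\underline v+\epsilon/C$ has $x(v^\circ)\ge1-\epsilon$.

By (5) and the monotonicity of $x$, the function $w(v)-(1-\epsilon)\max(v,v^\circ)$ is non-decreasing. Its mean under $F$ is therefore at least its mean under $F_\theta$. Write $\max(v,v^\circ)=v+g(v)$, where $0\le g\le\epsilon/C$ almost surely. Lemma 3(c) gives

$$\mathbf E_Fw-\mathbf E_{F_\theta}w\ge(1-\epsilon)\big(\Lambda'(\theta)-\epsilon\Lambda'(\theta)\big)\ge(1-2\epsilon)\Lambda'(\theta).\qquad∎$$

The second lemma is where bounded recall is used.

**Lemma 7.** *Fix $\epsilon\in(0,1/4)$ and $\eta>0$. The following holds once $N$ exceeds a threshold depending only on $F,\epsilon,\eta$. Take a feasible mechanism with recall $L$ and measurable sets of windows $B_t$, periodic in $t$ if $\delta=1$, such that $w_t(h,\cdot)$ is $\epsilon$-responsive for all $h\notin B_t$. Then*

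$$\langle\mathbf Eu_t\rangle+\eta\,\langle\Pr[h_t\in B_t]\rangle\ge(1-4\epsilon)\lambda.$$

*Proof.* Let $z$ attain $D((1-\epsilon)K)$. By Lemma 4 we may assume $za_0\le1/\mu$. Since $0\le\Lambda'\le\mu$, we can differentiate $G$ term by term. The first-order condition and (8) give

$$zG'(z)-G(z)=(1-\epsilon)K,\qquad G'(z)=D((1-\epsilon)K)\in[(1-\epsilon)\lambda,\lambda].\tag{9}$$

Let $j(t)=(t-1)\bmod(L+1)$, or $j(t)=t-1$ if $L=\infty$. Put $\theta_t=za_{j(t)}$ and $Q_t=F_{\theta_t}$. The days with $j(t)=j$ have total weight $a_j$ in $\langle\cdot\rangle$. Together with Lemma 3(a) and (7), this yields

$$\langle\Lambda'(\theta_t)\rangle=\sum_ja_j\Lambda'(za_j)=G'(z),\qquad\Lambda'(\theta_t)\le4\Lambda'(za_0/2)\le8G'(z)\le8\lambda.\tag{10}$$

Next we compare the two laws of a single window. The logarithm of the density of $h_t$ under $Q$, relative to the true law, is

$$Z_t=\sum_i\big(\theta_i(\mu-v_i)-\Lambda(\theta_i)\big),$$

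summed over the days $i\ge1$ in the window. Under $Q$, the $i$th term has mean $\theta_i\Lambda'(\theta_i)-\Lambda(\theta_i)\ge0$ and variance $\theta_i^2\Lambda''(\theta_i)$. The days in a window have distinct indices $j(i)$. By (9) and Lemma 3(b), $Z_t$ therefore has mean at most $(1-\epsilon)K$ and variance at most $2eK$.

Chebyshev's inequality gives $Q[Z_t>(1-\epsilon/2)K]\le8e/(\epsilon^2K)$, which is at most $\epsilon$ for large $N$. Hence

$$Q[h_t\in B_t]\le\epsilon+e^{(1-\epsilon/2)K}\Pr[h_t\in B_t].$$

Now apply Lemma 2, using responsiveness outside $B_t$ and $\Delta_t\ge0$ on $B_t$. By (10),

$$\begin{aligned}\langle\mathbf Eu_t\rangle&\ge(1-2\epsilon)\big\langle\Lambda'(\theta_t)\,(1-Q[h_t\in B_t])\big\rangle\\&\ge(1-2\epsilon)(1-\epsilon)G'(z)-8\lambda e^{(1-\epsilon/2)K}\langle\Pr[h_t\in B_t]\rangle.\end{aligned}$$

The first term is at least $(1-4\epsilon)\lambda$ by (9). The coefficient in the second equals $8\mu e^{-\epsilon K/2}$, which is eventually below $\eta$. ∎

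### 3.3 A Simple Matching Mechanism

We now construct a Markov mechanism that meets this bound.

**Definition 2** (The Rolling Accounts Mechanism). Fix a finite $L$ and a threshold $c\ge0$, and let $r=c+\mu/A$. For each integer $s$, *account $s$* is live on days $s,\dots,s+L$. Its *shortfall* before day $t$ is

$$S^s_t=\sum_{i=s}^{t-1}a_{i-s}(\mu-v_i).$$

Set $x^s_t=1$ if $S^s_i\le c$ for all $s\le i\le t$. Otherwise set $x_t^s=0$ and call the account *frozen*. Its *debt* is given by

$$d^s_s=0,\qquad\delta\,d^s_{t+1}=d^s_t+x^s_t(\mu-v_t)-r\quad(s\le t\le s+L).\tag{11}$$

Let $d_t=\max_{t-L\le s\le t}d^s_t$, and let $s(t)$ be the oldest account attaining the maximum. The allocation and payment on day $t$ are

$$x_t=x_t^{s(t)},\qquad p_t=\mu x_t-r+d_t-\delta d_{t+1}.$$

Both $x_t$ and $d_t$ are fixed functions of $h_t$, and $d_{t+1}$ is a fixed function of $(h_t,v_t)$. The mechanism is thus deterministic and Markov of order $L$. Moreover $d_t\ge d_t^t=0$, and $d_t$ is bounded above because $\mu-v_t\le\mu$.

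**Lemma 8.** *Every account expires with $d^s_{s+L+1}\le0$. The mechanism is feasible, and $\mathbf Eu_t\le r$.*

*Proof.* Let $i^*\le s+L$ be the last day on which account $s$ is not frozen. Unrolling (11) gives

$$\delta^{L+1}d^s_{s+L+1}=A\,(S^s_{i^*+1}-r).$$

This is non-positive, since $S^s_{i^*+1}\le S^s_{i^*}+\mu/A\le r$.

The stage utility is

$$u_t=x_t(v_t-\mu)+r-d_t+\delta d_{t+1}=\delta\big(d_{t+1}-d^{s(t)}_{t+1}\big).\tag{12}$$

If account $s(t)$ is live on day $t+1$, then $u_t\ge0$ by the definition of $d_{t+1}$. Otherwise it has just expired, and $d^{s(t)}_{t+1}\le0\le d_{t+1}$. This proves IR.

For PIC, take the discounted sum of (12) over days $t,\dots,t+L$. The debts telescope. For $j\ge1$, the term $x_{t+j}(v_{t+j}-\mu)$ has conditional mean zero, since $x_{t+j}$ is determined before day $t+j$. Also, $d_{t+L+1}$ depends only on values after day $t$. Hence

$$w_t(h_t,v_t)=x_t\,(v_t-\mu)+rA-d_t+\delta^{L+1}\mathbf Ed_{t+L+1}.$$

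This is affine in $v_t$ with slope $x_t$, so (5) holds with equality. Finally, (12) and stationarity give $\mathbf Eu_t=r-(1-\delta)\mathbf Ed_t\le r$. ∎

Surplus is wasted only when some live account is frozen. A union bound over the $L+1$ accounts would spoil the leading constant, so we use a maximal inequality in each direction of time.

**Lemma 9.** *Let $\epsilon,z>0$ and $\ell=1+\lfloor L\ln(1/\delta)/\ln(1+\epsilon)\rfloor$. On any given day, the probability that some live account is frozen is at most*

$$4\ell\exp\Big(G(z)-\frac{zc}{1+\epsilon}\Big).$$

*Proof.* Fix the day $t$, and let $Y_s=\max_{s\le i\le t}S^s_i\in[0,\mu]$ for $t-L\le s\le t$. Account $s$ is frozen exactly when $Y_s>c$. For $i>s$ we have $S^s_i=a_0(\mu-v_s)+\delta S_i^{s+1}$. Thus for $s<t$,

$$Y_s\ge a_0(\mu-v_s)+\delta Y_{s+1}.$$

Since $v_s$ is independent of the later values, $\delta^sY_s$ is a submartingale as $s$ runs backward from $t$.

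Group the accounts by the value of $\lfloor(t-s)\ln(1/\delta)/\ln(1+\epsilon)\rfloor$. There are at most $\ell$ groups. In a group with oldest account $s_0$, every $s$ satisfies $\delta^{s-s_0}\ge1/(1+\epsilon)$. Apply Doob's maximal inequality to $\exp(z\delta^{s-s_0}Y_s)$. The group then contains a frozen account with probability at most $e^{-zc/(1+\epsilon)}\,\mathbf Ee^{zY_{s_0}}$.

In the forward direction, $S_i^{s_0}$ is a martingale in $i$. Doob's $L^2$ inequality for the submartingale $\exp(zS_i^{s_0}/2)$ gives

$$\mathbf Ee^{zY_{s_0}}\le4\,\mathbf Ee^{zS_t^{s_0}}\le4e^{G(z)}.$$

Summing over the groups completes the proof. ∎

The factor $\ell$ is large if $L$ far exceeds $1/(1-\delta)$. In that case we use only part of the window.

**Lemma 10.** *Fix $\epsilon\in(0,1)$. There is a rolling accounts mechanism of finite order $\tilde L\le L$, with $\tilde L=L$ if $\delta=1$, such that*

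$$r\le\Big(\frac{(1+\epsilon)^2}{1-\epsilon}+o(1)\Big)\lambda,$$

*and on each day some live account is frozen with probability $o(\lambda)$.*

*Proof.* Let $\tilde L$ be the largest integer at most $L$ with $\delta^{\tilde L}\ge\epsilon$, and mark the associated quantities with tildes. Then $\tilde\ell\le1+\ln(1/\epsilon)/\ln(1+\epsilon)$ and $\tilde A\ge(1-\epsilon)A$. Let $z$ attain $D((1+\epsilon)K)$, and set

$$\tilde z=z\tilde A/A,\qquad c=(1+\epsilon)\,D((1+\epsilon)K)\,A/\tilde A.$$

Since $\tilde z\tilde a_j=za_j$, we have $\tilde G(\tilde z)\le G(z)$. Also $\tilde zc/(1+\epsilon)=(1+\epsilon)K+G(z)$. Lemma 9 therefore bounds the probability by $4\tilde\ell e^{-(1+\epsilon)K}=o(\lambda)$. The bound on $r=c+\mu/\tilde A$ follows from (8) and Lemma 4. ∎

Combining the two bounds gives the main result.

**Theorem 11.** *Let $F$ be a non-degenerate distribution of positive values with finite mean. As $N\to\infty$,*

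$$\mathrm{MLoss}(L,\delta)\sim\mathrm{Loss}(L,\delta)\sim\lambda.$$

*Rolling accounts mechanisms attain this loss. If $F$ has finite variance $\sigma^2$, all three quantities are $(1+o(1))\,\sigma\sqrt{\ln N/N}$.*

*Proof.* Fix $\epsilon\in(0,1/4)$ and take $\eta$ from Lemma 6. Given a feasible mechanism with recall $L$, let

$$B_t=\{h:\mathbf E_v[v(1-x_t(h,v))]\ge\eta\}.$$

The wasted surplus in (4) is at least $\eta\langle\Pr[h_t\in B_t]\rangle$. Lemmas 6 and 7 thus give $\mathrm{Loss}(L,\delta)\ge(1-4\epsilon)\lambda$ for large $N$.

By Lemma 8, the mechanism of Lemma 10 has loss at most $r+\mu\Pr[x_t=0]=r+o(\lambda)$. Since $\mathrm{Loss}\le\mathrm{MLoss}$ and $\epsilon$ is arbitrary, the equivalences follow. The last claim is Lemma 5. ∎

Some assumption about the value zero is needed: if $v\in\{0,1\}$, the price $1$ has no loss at all.

**Corollary 12.** *Suppose in addition that $F$ has finite variance $\sigma^2$.*

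1. *As $\delta\uparrow1$, the unrestricted optimum loses $(1+o(1))\,\sigma\sqrt{\frac{1-\delta}2\ln\frac1{1-\delta}}$ per day.*
2. *If $\delta\uparrow1$ and $(1-\delta)L\to\tau\in(0,\infty]$, then $\mathrm{MLoss}(L,\delta)/\mathrm{Loss}(\infty,\delta)\to\sqrt{\coth(\tau/2)}$.*
3. *The undiscounted $k$-day problem of ADH with i.i.d. values from $F$ has optimal revenue $k\mu-(1+o(1))\,\sigma\sqrt{k\ln k}$.*

*Proof.* The first two parts follow by substitution in (1). For the third, a feasible $k$-day mechanism repeated forever is a periodic mechanism with $\delta=1$ and recall $k-1$. So Theorem 11 bounds its loss from below.

Conversely, run account $1$ alone with the threshold of Lemma 10. Allocate $x^1_t$, charge $v_tx^1_t$, and refund $-d^1_{k+1}\ge0$ on day $k$. The buyer's total utility is $kr+\sum_tx_t^1(v_t-\mu)$. Its conditional mean on day $t$ is affine in $v_t$ with slope $x^1_t$, so the mechanism is feasible. Its total loss is $k(r+o(\lambda))$. ∎

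### 3.4 The Multi-agent Problem

Now let there be a fixed number $m\ge2$ of agents and one item per day. All values are independent, and those of agent $\kappa$ have a distribution $F^\kappa$ with a positive density on $(0,1]$. The window contains everyone's last $L$ reports. Define $u^\kappa_t$ and $w_t^\kappa$ as before, with $v$ the profile of reports. Let $\bar x_t^\kappa(h,v^\kappa)$ and $\bar w_t^\kappa(h,v^\kappa)$ be the averages of $x_t^\kappa$ and $w_t^\kappa$ over the other agents' current values.

Following ADH, we require $u_t^\kappa\ge0$ on every profile, and we require $(\bar x_t^\kappa(h,\cdot),\bar w_t^\kappa(h,\cdot))$ to be IC for every $h$. Loss is measured against $\mathbf E\max_\kappa v^\kappa$.

In a second-price auction, agent $\kappa$ has interim allocation and utility

$$q^\kappa(v)=\prod_{\iota\ne\kappa}F^\iota(v),\qquad y^\kappa(v)=\int_0^vq^\kappa.$$

The function $y^\kappa$ is positive, convex and strictly increasing, and it takes over the role of the value. Let $\sigma_\kappa^2$ be the variance of $y^\kappa(v^\kappa)$, and define $\mu_\kappa,\Lambda_\kappa,C_\kappa,\lambda_\kappa$ from the law of $y^\kappa(v^\kappa)$. Tilt $F^\kappa$ by $e^{-\theta y^\kappa}$, and define responsiveness for agent $\kappa$ using this tilt, $\mu_\kappa$ and $\Lambda_\kappa$.

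**Lemma 13.** *For every $\epsilon\in(0,1/4)$ there is $\eta>0$ with the following property. If a feasible mechanism wastes expected surplus less than $\eta$ at window $h$ on day $t$, then $\bar w_t^\kappa(h,\cdot)$ is $\epsilon$-responsive for every $\kappa$.*

*Proof.* At a profile $v$, let $x^{\mathrm{top}}$ be the allocation of the highest bidder. The waste is at least $1-x^{\mathrm{top}}$ times the gap between the two highest values, and this gap is almost surely positive. So along any sequence of allocation rules whose expected waste tends to zero, $x^{\mathrm{top}}\to1$ in probability. Then $\bar x^\kappa\to q^\kappa$ in $L^1(F^\kappa)$. Since the density is positive and the functions are bounded, the convergence also holds in $L^1(0,1)$.

We can therefore choose $\eta$ so that waste below $\eta$ implies $\int_0^1|\bar x^\kappa-q^\kappa|\le\epsilon/C_\kappa$ for all $\kappa$. By Lemma 1, $\bar w^\kappa$ then equals a constant plus $y^\kappa+g$, where $\|g\|_\infty\le\epsilon/C_\kappa$. The tilt lowers the mean of $y^\kappa$ by $\Lambda_\kappa'(\theta)$. By Lemma 3(c), it changes the mean of $g$ by at most $\epsilon\Lambda'_\kappa(\theta)$. ∎

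**Theorem 14.** *Fix $m\ge2$ independent agents with positive densities on $(0,1]$. As $N\to\infty$,*

$$\mathrm{MLoss}(L,\delta)\sim\mathrm{Loss}(L,\delta)\sim\Big(\sum_\kappa\sigma_\kappa\Big)\sqrt{\frac{\ln N}N}.$$

*Proof.* By Lemma 5, the last expression is asymptotic to $\sum_\kappa\lambda_\kappa$.

For the lower bound, fix $\kappa$ and let $Q$ tilt only the values of agent $\kappa$. Identity (6) holds for that agent with $v$ a profile. So Lemma 2 holds for $u^\kappa_t$, with $\Delta_t\ge0$ computed from the non-decreasing function $\bar w_t^\kappa$. The proof of Lemma 7 uses only this inequality, responsiveness, and the likelihood ratios, which depend on the values only through $y^\kappa(v^\kappa_t)$. Thus Lemma 7 holds for agent $\kappa$ with benchmark $\lambda_\kappa$.

Take $\eta$ from Lemma 13, and let $B_t$ be the set of windows with expected waste at least $\eta$. Apply Lemma 7 with $\eta/m$ to each agent and add:

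$$\sum_\kappa\langle\mathbf Eu_t^\kappa\rangle+\eta\langle\Pr[h_t\in B_t]\rangle\ge(1-4\epsilon)\sum_\kappa\lambda_\kappa.$$

The left side is at most the loss.

For the upper bound, run the mechanism of Lemma 10 separately on each sequence $y^\kappa(v_t^\kappa)$. This produces indicators $X^\kappa_t\in\{0,1\}$ and stage utilities $u_t^\kappa\ge0$. Give the item to the highest bidder if his indicator is $1$, and otherwise withhold it. Charge every agent his reported value for what he receives, minus $u_t^\kappa$. In particular, losing agents may be paid.

IR is immediate. By the proof of Lemma 8, $\bar w_t^\kappa$ equals $X_t^\kappa y^\kappa$ plus a function of the window, while $\bar x_t^\kappa=X^\kappa_tq^\kappa$. Convexity of $y^\kappa$ gives (5). The loss is at most $\sum_\kappa\big(\mathbf Eu_t^\kappa+\Pr[X^\kappa_t=0]\big)$, and Lemmas 8 and 10 finish the proof. ∎

## 4 One Day of Recall

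We now take $L=1$, the case studied by ADH. In our notation, their argument averages the constraint $w(v_0,v_1)\ge U(v_1)$ over $v_0$ and replaces the right side by $\mathbf EU$. Averaging over $v_0$ leaves $U(v_1)$ unchanged, so the resulting program is not a relaxation. In Example 1, for instance, $w(v_0,1)=0$ while $\mathbf EU=1/10$. Their finite-horizon results do not use this step.

The profitable deviation from monopoly pricing is to sell the buyer a coupon for tomorrow, paid for out of today's utility.

**Lemma 15.** *Let $(X^c,P^c)$, for $c\in[0,\gamma]$, be a measurable family of truthful one-day mechanisms. Suppose their utility functions satisfy $u^c\ge u^0\ge0$ and $\mathbf Eu^c=\mathbf Eu^0+c/\delta$. Let $c(v)=\min(\gamma,u^0(v))$. Then the following Markov mechanism is feasible:*

$$x(v_0,v_1)=X^{c(v_0)}(v_1),\qquad p(v_0,v_1)=P^{c(v_0)}(v_1)+c(v_1).$$

*Proof.* The stage utility is $u^{c(v_0)}(v_1)-c(v_1)\ge0$. The continuation utility is $U(v_1)=c(v_1)+\delta\,\mathbf E[u^0(v)-c(v)]$. So $w(v_0,\cdot)$ equals $u^{c(v_0)}$ plus a constant, and (5) holds. ∎

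**Theorem 16.** *Suppose $F$ has finite mean, and its support is a closed interval, possibly unbounded, on which it has a continuous density. For every $\delta\in(0,1]$, some feasible deterministic Markov mechanism of order one, with non-negative payments, earns strictly more than $M$.*

*Proof.* Let $R(p)=p(1-F(p))$ and $I(p)=\mathbf E(v-p)^+$. Let $p^*$ be a maximizer of $R$ in the support, and let $q=1-F(p^*)>0$. For small $\epsilon>0$, put

$$\gamma=\delta\big(I(p^*)-I(p^*+\epsilon)\big)=\delta q\epsilon+o(\epsilon).$$

Let $(X^c,P^c)$ post the price $p_c\in[p^*,p^*+\epsilon]$ defined by $I(p_c)=I(p^*+\epsilon)+c/\delta$. Lemma 15 applies, and the revenue is $\mathbf ER(p_{c(v)})+\mathbf Ec(v)$. The second term is

$$\mathbf Ec(v)=\int_{p^*+\epsilon}^{p^*+\epsilon+\gamma}(1-F)=\delta q^2\epsilon+o(\epsilon).$$

The price $p_{c(v)}$ equals $p^*$ unless $v<p^*+\epsilon+\gamma$. Writing $R'$ for the right derivative, we get

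$$M-\mathbf ER(p_{c(v)})\le\big(F(p^*)+o(1)\big)\big(|R'(p^*)|+o(1)\big)\epsilon.$$

If $p^*$ is interior, then $R'(p^*)=0$. Otherwise it is the left endpoint, and $F(p^*)=0$. In both cases the right side is $o(\epsilon)$, so the revenue exceeds $M$ for small $\epsilon$. ∎

To see how much of the value of recall one day can capture, we need an upper bound that is uniform in $F$. Lemma 2 supplies one.

**Lemma 17.** *Every feasible mechanism with recall $L$ earns at most $M\big(3+\ln(A\mu/M)\big)$.*

*Proof.* Let $b=A\mu\ge\mu\ge M$, and let each $Q_t$ be $F$ conditioned on $v\le b$. Since $\Pr[v>b]\le M/b$, the two laws of $h_t$ are within total variation distance $\min(L,t-1)M/b$. Also $\langle\min(L,t-1)\rangle=A-1$. The surplus $W_t(h)=\mathbf E_{v\sim F}[vx_t(h,v)]$ lies in $[0,\mu]$, so

$$\langle\mathbf EW_t\rangle\le\langle\mathbf E_QW_t\rangle+M.$$

By Lemma 2, the revenue is at most $M+\langle\mathbf E_Q[W_t-\Delta_t]\rangle$. For each window, Lemma 1 gives

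$$W_t-\Delta_t=\mathbf E_F[vx_t-w_t^0]+\mathbf E_{Q_t}w_t^0\le M+\mathbf E\min(v,b)\le2M+M\ln(b/M).$$

The last step integrates the bound $\Pr[v>y]\le\min(1,M/y)$. ∎

**Theorem 18.** *Fix $\delta\in(0,1)$. Let $F$ be the equal revenue distribution truncated at $H$, so that $V=[1,H]$, $\Pr[v\ge y]=1/y$ on $V$, and $M=1$. As $H\to\infty$, the optimal revenue of Markov mechanisms of order one and the optimal revenue of unrestricted mechanisms are both $(1+o(1))\ln\ln H$.*

*Proof.* Here $\mu=1+\ln H$, so Lemma 17 with $A=1/(1-\delta)$ gives the upper bound. For the lower bound, fix $\epsilon\in(0,1)$ and let $\gamma=\epsilon\delta\ln H$. Use the constant rules

$$X^c=P^c=1-\epsilon+\frac c{\delta\ln H}\in[1-\epsilon,1].$$

Then $u^c(v)=X^c(v-1)$ and $\mathbf Eu^c=\mathbf Eu^0+c/\delta$, so Lemma 15 applies. The revenue is at least

$$\mathbf Ec(v)\ge(1-\epsilon)\,\mathbf E\min(\gamma,v-1)=(1-\epsilon)\ln(1+\gamma).$$

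This is $(1-\epsilon-o(1))\ln\ln H$, and $\epsilon$ is arbitrary. ∎

## References

Agrawal, S., Daskalakis, C., Mirrokni, V., and Sivan, B. 2018. Robust repeated auctions under heterogeneous buyer behavior. arXiv:1803.00494.

Armstrong, M. 1999. Price discrimination by a many-product firm. *Review of Economic Studies* 66.

Ashlagi, I., Daskalakis, C., and Haghpanah, N. 2016. Sequential mechanisms with ex-post participation guarantees. arXiv:1603.07229.

Ashlagi, I., Daskalakis, C., and Haghpanah, N. 2023. Sequential mechanisms with ex post individual rationality. *Operations Research* 71, 245–258.

Bakos, Y. and Brynjolfsson, E. 1999. Bundling information goods: Pricing, profits, and efficiency. *Management Science* 45.

Balseiro, S., Mirrokni, V., and Paes Leme, R. 2018. Dynamic mechanisms with martingale utilities. *Management Science* 64, 5062–5082.

Frick, M., Iijima, R., and Ishii, Y. 2024. Multidimensional screening with rich consumer data. Working paper.

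Hörner, J. and Olszewski, W. 2009. How robust is the folk theorem? *Quarterly Journal of Economics* 124.

Lehrer, E. 1988. Repeated games with stationary bounded recall strategies. *Journal of Economic Theory* 46.

Lindley, D. 1952. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society* 48.

Loynes, R. 1962. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58.

Mirrokni, V., Paes Leme, R., Tang, P., and Zuo, S. 2016. Optimal dynamic mechanisms with ex-post IR via bank accounts. arXiv:1605.08840.

Myerson, R. 1981. Optimal auction design. *Mathematics of Operations Research* 6.

Papadimitriou, C., Pierrakos, G., Psomas, C.-A., and Rubinstein, A. 2016. On the complexity of dynamic mechanism design. In *SODA*. arXiv:1407.5373.

Radner, R. 1985. Repeated principal-agent games with discounting. *Econometrica* 53.

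Riley, J. and Zeckhauser, R. 1983. Optimal selling strategies: When to haggle, when to hold firm. *Quarterly Journal of Economics* 98.

## A Properties of the Benchmark

*Proof of Lemma 3.* For $0<\theta'\le\theta\le1/\mu$, the density of $F_\theta$ with respect to $F_{\theta'}$ is at most $e^{(\theta-\theta')\mu}\le e$. A variance is the least mean squared distance to a constant, so

$$\Lambda''(\theta)\le e\,\Lambda''(\theta').$$

It follows that $\int_{\theta/2}^\theta\Lambda''\le e\int_0^{\theta/2}\Lambda''$, which gives (a). It also follows that

$$\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta y\Lambda''(y)\,dy\ge\frac{\theta^2\Lambda''(\theta)}{2e},$$

which is (b). For (c), the density of $F_\theta$ with respect to $F$ is at most $e^{\theta\mu}\le1+2\theta\mu$. Hence $|\mathbf E_Fg-\mathbf E_{F_\theta}g|\le4\theta\mu\|g\|_\infty$. Since $\Lambda'(\theta)\ge\theta\Lambda''(1/\mu)/e$, we may take $C=4e\mu/\Lambda''(1/\mu)$. ∎

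*Proof of Lemma 4.* For fixed $z$, convexity gives $G(z)\le A\Lambda(z/A)$, which tends to $0$ because $\Lambda'(0)=0$. So $D(k)\to0$ for every fixed $k$. This forces $K\to\infty$ and $\lambda\to0$. By (8), $D(\beta K)\le\max(1,\beta)\lambda\to0$.

Fix $\theta>0$. For $z\ge\theta A$, convexity and (7) give

$$\frac{G(z)}z\ge\frac{G(\theta A)}{\theta A}\ge\frac{\Lambda(\theta/2)}{2\theta}>0.$$

The function $(\beta K+G(z))/z$ is continuous and diverges at $0$. For large $N$ it therefore attains its infimum, and only at points below $\theta A$. Since $\theta$ is arbitrary, $z=o(A)$. Taking $\beta=1$ gives $\lambda A\ge KA/z\to\infty$. ∎

*Proof of Lemma 5.* Let $B=b\sum_ja_j^\alpha$, which is $\Theta(A^{1-\alpha})$ by (7). If $z=o(A)$, then $G(z)\sim Bz^\alpha$. The function $K/z+Bz^{\alpha-1}$ is minimized at $z_0=\big(K/((\alpha-1)B)\big)^{1/\alpha}$, with value

$$\lambda_0=(\alpha B)^{1/\alpha}\Big(\frac{\alpha K}{\alpha-1}\Big)^{1-1/\alpha}=\Theta\big((K/A)^{1-1/\alpha}\big).$$

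Lemma 4 gives $\lambda\ge(1-o(1))\lambda_0$. Since $\lambda\to0$, we get $K=o(A)$, and so $z_0=\Theta(A(K/A)^{1/\alpha})=o(A)$. Substituting $z_0$ in the definition of $D(K)$ now gives $\lambda\sim\lambda_0$. Taking logarithms in $\mu e^{-K}\sim\lambda_0$ yields

$$K=(1-1/\alpha)(\ln A-\ln K)+O(1).$$

Hence $K\sim(1-1/\alpha)\ln N$, and the formula follows.

If the variance is finite, then $\Lambda''(\theta)\to\sigma^2$ by dominated convergence, so $\Lambda(\theta)\sim\sigma^2\theta^2/2$. If $\Pr[v>y]\sim y^{-\alpha}$ with $1<\alpha<2$, dominated convergence gives

$$\mathbf E[e^{-\theta v}-1+\theta v]=\int_0^\infty(1-e^{-y})\Pr[v>y/\theta]\,dy\sim\frac{\Gamma(2-\alpha)}{\alpha-1}\,\theta^\alpha.$$

The left side differs from $\Lambda(\theta)$ by $O(\theta^2)$. ∎
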